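\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\w}{\mathcal{W}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\ID}{\mathcal{I}}
\newcommand{\Lev}{\mathcal{L}}
\newcommand{\ML}{\mathcal{M}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\title{On the classification of eigendistributions of weighted random regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Goldmakher, Khoury, Miller and Ninsuwan studied the map $T_d$ which sends a distribution of i.i.d.\ edge weights to the limiting spectral distribution of large weighted $d$-regular graphs with few short cycles. Among non-trivial distributions with finite moments they found only one, up to scale, that is sent to a rescaling of itself. We remove the moment hypothesis and find all such `eigendistributions', for every $d\ge 2$. The eigenvalues are the numbers $d^{-1/\alpha}$ with $0<\alpha\le 2$, and each $\alpha<2$ carries an infinite-dimensional family of atomless eigendistributions with tails of order $x^{-\alpha}$. More generally, on the intersection of the images of its iterates, $T_d$ is conjugate to the $d$-fold convolution of symmetric infinitely divisible laws. The main step is to show, with no moment assumption, that the spectral distribution determines the law of the absolute value of the weights. Finally, as $d\to\infty$ the eigendistribution attached to the $\alpha$-stable law tends to the spectral law of L\'evy matrices. We compute the $1/d$ correction to its logarithmic potential on the imaginary axis, and find that it vanishes only in the semi-circular case $\alpha=2$.
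\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

How much of a random matrix ensemble is visible in its spectrum? For dense symmetric matrices with i.i.d.\ entries of finite variance the answer is very little, since Wigner's law remembers only the variance. Sparse matrices remember more. McKay \cite{McK} found the limiting spectral distribution of $d$-regular graphs with few short cycles, and once random weights are placed on the edges, the limit depends on their distribution in an intricate way. See \cite{MP} for this model with growing degree, and \cite{LN} for its extreme eigenvalues.

Goldmakher, Khoury, Miller and Ninsuwan \cite{GKMN} proposed to view this dependence as a map, and to compare its output with its input. Fix $d\ge2$ and a probability measure $\mu$ on $\R$. Take $d$-regular graphs on $N\to\infty$ vertices with $o(N)$ cycles of each fixed length, and give their edges independent weights with law $\mu$. The mean spectral distribution of the weighted adjacency matrix converges to a limit $T_d\mu$. No moments are needed for this (see \S\ref{sec:prelim}). The limit is symmetric and does not depend on the signs of the weights, so we lose nothing by taking $\mu$ symmetric. We use the following notation.

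\begin{itemize}
\item $\Sym$: The symmetric probability measures on $\R$, with the weak topology. Thus $T_d$ maps $\Sym$ to itself.

\item $\mu^{(\lambda)}$: The rescaling $\mu^{(\lambda)}(E)=\mu(\lambda E)$, for $\lambda>0$. If $w$ has law $\mu$, then $w/\lambda$ has law $\mu^{(\lambda)}$. Rescaling commutes with $T_d$.

\item $\ID$, $\sigma^2$, $\Pi$: The set of infinitely divisible $\rho\in\Sym$, and their Gaussian variance and symmetric L\'evy measure, so that
$\log\widehat\rho(t)=-\sigma^2t^2/2-\int(1-\cos tx)\dd\Pi(x)$. Convolution powers are written $\rho^{*k}$.

\item $F_\mu$, $U_\mu$: For $y>0$, the transforms
\[
F_\mu(y)=\int\frac{x^2}{y+x^2}\dd\mu(x),\qquad
U_\mu(y)=\int\log\Big(1+\frac{x^2}{y}\Big)\dd\mu(x)=\int_y^\infty F_\mu(u)\frac{{\rm d}u}{u}.
\]

\item $\|f\|_y$: The supremum of $|f|$ on $[y,\infty)$.
\end{itemize}

A probability measure $\w\ne\delta_0$ is an \emph{eigendistribution} of $T_d$, with \emph{eigenvalue} $\lambda$, if $T_d\w=\w^{(\lambda)}$. It is necessarily symmetric. Our point of departure is the main result of \cite{GKMN}.

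\begin{thm}[Goldmakher--Khoury--Miller--Ninsuwan]\label{thm:GKMN}
Among distributions with finite moments, $T_d$ has a unique eigendistribution $\w_d$ of variance $1/4$, and its eigenvalue is $d^{-1/2}$. Each moment of $\w_d$ differs by $O(1/d^2)$ from that of the semi-circle law of the same variance.
\end{thm}

Imposed on the classical equation $\rho^{*d}=\rho^{(\lambda)}$, the same moment hypothesis would leave only the Gaussian, and would hide all of L\'evy's other stable and semistable laws. This suggests the question we answer here: \emph{what are all the eigenvalues and eigendistributions of $T_d$?}

\begin{thm}\label{thm:main}
Let $d\ge2$. The eigenvalues of $T_d$ are exactly the numbers $\lambda=d^{-1/\alpha}$ with $0<\alpha\le2$.
\begin{enumerate}
\item For $\alpha=2$, the eigendistributions are the rescalings of $\w_d$.
\item For $\alpha<2$, the eigendistributions $\w$ are in bijection with the non-zero symmetric measures $\Pi$ on $\R\setminus\{0\}$ which are finite away from the origin and satisfy $\Pi(\lambda E)=d\,\Pi(E)$ for all Borel sets $E$. The bijection is given by
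\begin{equation}\label{eq:tail}
\Pi\{|u|>x\}\ =\ \lim_{n\to\infty}d^n\,\w\{|u|>d^{n/\alpha}x\}
\end{equation}
for all $x>0$ with $\Pi\{x\}=0$. In particular $\w\{|u|>x\}\asymp x^{-\alpha}$ as $x\to\infty$.
\end{enumerate}
No eigendistribution has an atom.
\end{thm}

In (2), the restriction of $\Pi$ to $(\lambda,1]$ is an arbitrary non-zero finite measure. So each eigenvalue other than $d^{-1/2}$ has an infinite-dimensional family of eigendistributions.

To prove Theorem \ref{thm:main} we run $T_d$ backwards, and for this we need to know that the spectrum determines the weights. The moment formulas of \cite{GKMN} give this for weights that are determined by their moments. They do not cover log-normal weights, let alone Cauchy ones. Nor does the classical analogy help, as for even $d$ the map $\mu\mapsto\mu^{*d}$ is \emph{not} injective on $\Sym$ (see \cite[\S XV.2]{Fe}).

\begin{thm}\label{thm:inj}
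For every $d\ge2$, the map $T_d:\Sym\to\Sym$ is injective. Moreover, it is a homeomorphism onto a closed subset of $\Sym$.
\end{thm}

With this in hand we can describe all limits of iterates of $T_d$. Let $\mathcal A_d=\bigcap_{n\ge1}T_d^n(\Sym)$.

\begin{thm}\label{thm:corr}
For every $d\ge 2$ there is a homeomorphism $\Lambda_d:\ID\to\mathcal A_d$ such that
\begin{equation}\label{eq:conj}
T_d(\Lambda_d\rho)=\Lambda_d(\rho^{*d}),\qquad \Lambda_d(\rho^{(\lambda)})=(\Lambda_d\rho)^{(\lambda)}.
\end{equation}
For any sequence $\mu_n\in\Sym$, the measures $T_d^n\mu_n$ converge in $\Sym$ if and only if the measures $\mu_n^{*d^n}$ do. In that case the limits are $\Lambda_d\rho$ and $\rho$, for some $\rho\in\ID$.
\end{thm}

Thus the domains of attraction of $T_d$ are the classical ones, for sums of $d^n$ terms. For example, the rescaled iterates of any $\mu\ne\delta_0$ of finite variance converge to $\w_d$. This also constructs $\w_d$ as a measure. The proof in \cite{GKMN} identifies its moments, but does not check that they form a positive definite sequence, and we do not rely on it.

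It remains to see what becomes of the last assertion of Theorem \ref{thm:GKMN}. There the term of order $1/d$ disappears because of a combinatorial identity, which the authors call serendipitous \cite[Lemma 2.7]{GKMN}. For $\alpha<2$ let $\rho_\alpha$ be the stable law with $\sigma=0$ and $\Pi\{|u|>x\}=x^{-\alpha}/\Gamma(1-\alpha/2)$, and let $\rho_2$ be the standard Gaussian. By \eqref{eq:conj}, $\w_{d,\alpha}:=\Lambda_d\rho_\alpha$ is an eigendistribution for every $d$.

The role of the semi-circle is now played by the spectral law $\Lev_\alpha$ of L\'evy matrices \cite{CB,BG}. These are $N\times N$ symmetric matrices with i.i.d.\ entries $N^{-1/\alpha}X_{ij}$, which we normalize by $\Prob(|X_{ij}|>x)\sim x^{-\alpha}/\Gamma(1-\alpha/2)$. We use the following description of $\Lev_\alpha\in\Sym$, from \cite[\S4]{BCC}. Let $S>0$ satisfy $\E e^{-uS}=\exp(-u^{\alpha/2})$. For each $y>0$ there is a unique $z_*>0$ such that
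\begin{equation}\label{eq:levy}
g:=\frac{y}{y+z_*^{2/\alpha}S}\quad\text{satisfies}\quad \E g^{\alpha/2}=z_*,
\qquad\text{and then}\quad F_{\Lev_\alpha}(y)=1-\E g.
\end{equation}
For $\alpha=2$ we have $S=1$, and \eqref{eq:levy} describes the semi-circle law $\Lev_2$ of variance $1$.

\begin{thm}\label{thm:larged}
Fix $0<\alpha\le2$. As $d\to\infty$ we have $\w_{d,\alpha}\to\Lev_\alpha$ weakly, and for each fixed $y>0$,
\begin{equation}\label{eq:larged}
U_{\w_{d,\alpha}}(y)\ =\ U_{\Lev_\alpha}(y)-\frac1d\cdot\frac{\Gamma(\alpha)}{y^{\alpha}}\,\E[g^\alpha]\,{\rm Var}(g^{\alpha/2})+O(1/d^2).
\end{equation}
The coefficient of $1/d$ vanishes if and only if $\alpha=2$.
\end{thm}

The variable $g$ is a normalized diagonal entry of the limiting resolvent. So the term of order $1/d$ cancels in the semi-circular case because that entry is deterministic, and it survives for every other $\alpha$.

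The model for Theorem \ref{thm:corr} is the bijection of Bercovici and Pata \cite{BP} between classical and free limit laws. The closest earlier result we know is due to Davis, Jekel and Wang \cite{DJW}, who prove one direction of such a theorem for iterates of non-commutative `tree convolutions'. Their operations are defined differently from $T_d$, but we share their strategy of comparing the iterates with an additive operation. Jung \cite{Ju} attaches spectral laws to infinitely divisible laws through a single matrix ensemble, with no iteration. The dependence of a density of states on the law of the disorder has been studied by changing one variable at a time, for instance by Hislop and Marx \cite{HM}, who obtain continuity estimates. What we need in addition is a bound in the opposite direction. It comes from an exact formula (Lemma \ref{lem:replace}) and a result on Stieltjes transforms (Lemma \ref{lem:flat}).

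We do not pursue the finer regularity of the eigendistributions. They have no atoms, even when $\Pi$ is purely atomic, but we do not know whether they have densities.

\section{Analytic Preliminaries}\label{sec:prelim}

Since moments are not available, we work with resolvents on the infinite $d$-regular tree. We fix a root $o$, and abbreviate $T_d$ to $T$. Give the edges i.i.d.\ weights with law $\mu$, and let $A$ be the weighted adjacency operator. Choose $K$ with $(d-1)\mu\{|x|>K\}<1$. Almost surely the edges whose weights exceed $K$ in absolute value form finite clusters. Hence $A$ is a bounded perturbation of a direct sum of finite symmetric matrices, and is essentially self-adjoint on the finitely supported vectors. The same holds on any subforest. We define $T\mu$ as the expected spectral measure of $A$ at $\delta_o$. Conjugating by diagonal sign matrices shows that this spectral measure is symmetric and ignores the signs of the weights.

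If operators $A_n$ are essentially self-adjoint on the finitely supported vectors and $A_nf\to Af$ for each such vector, then their resolvents converge strongly \cite[Theorem VIII.25]{RS}. This has two standard consequences. First, if $\mu_n\to\mu$ then we can couple the weights so that they converge on every edge, and so $T$ is continuous. Second, a weighted finite graph which is a tree within distance $r$ of a given vertex can be coupled with the weighted tree so that the two agree on that ball. Letting $r\to\infty$ shows that our definition of $T\mu$ agrees with the one in the introduction.

We next express classical convergence in terms of our transform. For a finite symmetric measure $\kappa$, put
\[
\Psi_\kappa(y)=\int\frac{1+x^2}{y+x^2}\dd\kappa(x).
\]

\begin{lem}[Convergence of Transforms]\label{lem:transforms}
The function $\Psi_\kappa$ determines $\kappa$. A sequence $\kappa_n$ is weakly relatively compact if $\lim_{y\to\infty}\limsup_n\Psi_{\kappa_n}(y)=0$. It converges weakly to $\kappa$ if and only if $\Psi_{\kappa_n}\to\Psi_\kappa$ pointwise, and then $\|\Psi_{\kappa_n}-\Psi_\kappa\|_y\to0$ for all $y>0$. The same statements hold for the transforms $F_\mu$ of measures in $\Sym$.
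\end{lem}

\begin{proof}
The first claim is Stieltjes inversion in the variable $x^2$. For $y\ge1$ we have $\kappa(\R)\le y\Psi_\kappa(y)$ and $\kappa\{x^2\ge y\}\le2\Psi_\kappa(y)$, and likewise $\mu\{x^2\ge y\}\le 2F_\mu(y)$. This gives compactness. The criterion for convergence follows, since the integrands are bounded and continuous. Convergence is uniform on $[y,\infty)$ because the transforms are continuous and decrease to $0$.
\end{proof}

For $\rho\in\ID$ let $\kappa_\rho=\sigma^2\delta_0+\frac{x^2}{1+x^2}\Pi$, and write $\Psi_\rho$ for $\Psi_{\kappa_\rho}$. We use two classical facts (see \cite{GK}, and also \cite[\S3]{BP}). The map $\rho\mapsto\kappa_\rho$ is a homeomorphism from $\ID$ onto the finite symmetric measures. For $\mu_n\in\Sym$, the sequence $\mu_n^{*d^n}$ converges weakly if and only if $d^n\frac{x^2}{1+x^2}\mu_n$ does, and the limits are then $\rho$ and $\kappa_\rho$ for some $\rho\in\ID$. By Lemma \ref{lem:transforms},
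\begin{equation}\label{eq:classical}
\mu_n^{*d^n}\to\rho\quad\Longleftrightarrow\quad d^nF_{\mu_n}\to\Psi_\rho .
\end{equation}

\subsection{Branches of the tree}

Deleting an edge splits the tree into two independent \emph{branches}, each rooted at an endpoint of that edge. For a branch with spectral measure $\pi$ at its root, set
\[
h=h(y)=\int\frac{y}{y+x^2}\dd\pi(x)\in(0,1],\qquad \eta=y\,\partial_y\log h .
\]
If $q=y/(y+x^2)$ then $h\eta=\int q(1-q)\dd\pi$, so $0\le\eta\le1-h$ by Cauchy--Schwarz. For two independent branches we put
\begin{equation}\label{eq:Ytheta}
Y=\frac{y}{h_1h_2},\qquad \theta=y\,\partial_y\log Y=1-\eta_1-\eta_2 .
\end{equation}
Thus $Y\ge y$ and $-1\le h_1+h_2-1\le\theta\le1$. We write $\E_\mu$ when the law of the weights needs to be specified.

As $\pi$ is symmetric, the root entry of the resolvent at $i\sqrt y$ is $ih/\sqrt y$. The Schur complement formula, at the root of a branch and at $o$, gives the familiar recursions
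\begin{equation}\label{eq:cavity}
h=\frac{y}{y+\sum_{i=1}^{d-1}w_i^2h_i},\qquad
1-F_{T\mu}(y)=\E\,\frac{y}{y+\sum_{i=1}^{d}w_i^2h_i}.
\end{equation}
Here the $w_i$ have law $\mu$, the $h_i$ are copies of $h$, and all are independent. Deleting the $j$\textsuperscript{th} edge at $o$ leaves a branch rooted at $o$, whose variable $\tilde h$ satisfies $y/\tilde h=y+\sum_{i\ne j}w_i^2h_i$. Hence
\begin{equation}\label{eq:oneedge}
\frac{w_j^2h_j}{y+\sum_{i=1}^dw_i^2h_i}=\frac{w_j^2}{y/(\tilde hh_j)+w_j^2}.
\end{equation}
Summing over $j$ and taking expectations yields
\begin{equation}\label{eq:subord}
F_{T\mu}(y)=d\,\E_\mu F_\mu(Y).
\end{equation}
As a first application, we show that $T$ acts on small transforms almost as multiplication by $d$.

\begin{lem}[Near Linearity]\label{lem:linear}
Let $\mu\in\Sym$, $n\ge0$ and $y>0$, and put $a=d^nF_\mu(y)$ and $b=F_{T^n\mu}(y)$. Then $a-4a^2\le b\le a$. If $b\le1/10$, then also $a\le3b$.
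\end{lem}

\begin{proof}
Since $F_\mu(y)$ is non-increasing and $yF_\mu(y)$ is non-decreasing, we have $h_1h_2F_\mu(y)\le F_\mu(Y)\le F_\mu(y)$. Also $\E h\ge1-F_{T\mu}(y)$ by \eqref{eq:cavity}. Applying \eqref{eq:subord} to $T^j\mu$, we see that the numbers $f_j=F_{T^j\mu}(y)$ satisfy
\begin{equation}\label{eq:onestep}
(1-f_{j+1})^2\,d f_j\ \le\ f_{j+1}\ \le\ d f_j .
\end{equation}
Thus $f_j\le d^jf_0$ and $0\le df_j-f_{j+1}\le2(d^{j+1}f_0)^2$. Multiplying by $d^{n-1-j}$ and summing over $j<n$ gives $0\le a-b\le4a^2$.

If $f_{j+1}\le1/10$, then \eqref{eq:onestep} gives $f_j\le\frac23f_{j+1}$. So $b\le1/10$ implies $f_1+\dots+f_n\le3/10$, whence $b\ge a\prod_{j=1}^n(1-f_j)^2\ge 2a/5$.
\end{proof}

Formula \eqref{eq:subord} is not suited to comparing two weight distributions, since the law of $Y$ depends on $\mu$. The next lemma shows that the factor $\theta$ accounts exactly for this dependence.

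\begin{lem}[Replacement Formula]\label{lem:replace}
Let $\mu_0,\mu_1\in\Sym$, and put $\mu_t=(1-t)\mu_0+t\mu_1$ and $D=F_{\mu_1}-F_{\mu_0}$. For all $y>0$,
\begin{equation}\label{eq:replace}
F_{T\mu_1}(y)-F_{T\mu_0}(y)\ =\ d\int_0^1\E_{\mu_t}\big[\theta\,D(Y)\big]\dd t .
\end{equation}
\end{lem}

As $Y\ge y$ and $|\theta|\le1$, we obtain

\begin{cor}\label{cor:lip}
For all $\mu_0,\mu_1\in\Sym$ and $y>0$, we have $\|F_{T\mu_1}-F_{T\mu_0}\|_y\le d\,\|F_{\mu_1}-F_{\mu_0}\|_y$.
\end{cor}

\subsection{Proof of Lemma \ref{lem:replace}}

It is instructive to test \eqref{eq:replace} on bounded weights. Write $m_k$ for the $k$\textsuperscript{th} moment and $\Delta$ for the change from $\mu_0$ to $\mu_1$. As $y\to\infty$, both $1-h$ and $\eta$ have mean $(d-1)m_2(\mu_t)/y+O(y^{-2})$. Comparing coefficients of $y^{-2}$ in \eqref{eq:replace} gives
\[
m_4(T\mu_1)-m_4(T\mu_0)=d\,\Delta m_4+4d(d-1)\,\Delta m_2\int_0^1m_2(\mu_t)\dd t=\Delta\big(d\,m_4+2d(d-1)m_2^2\big),
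\]
which matches the fourth moment found in \cite{GKMN} by counting walks.

\begin{proof}[Proof of Lemma \ref{lem:replace}]
Take a $d$-regular graph on $N$ vertices. For a weighted adjacency matrix $A$ of this graph, let
\[
\Phi(A)={\rm Tr}\,\frac{A^2}{y+A^2}=-y\,\partial_y\log\det(I+A^2/y).
\]
Given an edge $e=uv$, let $A_{e,x}$ be $A$ with the weight of $e$ replaced by $x$. The expectation $\E_{\mu_t}\Phi(A)$ is a polynomial in $t$. Since $\mu_1-\mu_0$ has total mass zero, the product rule gives
\begin{equation}\label{eq:russo}
\frac{\rm d}{{\rm d}t}\,\frac1N\E_{\mu_t}\Phi(A)=\frac1N\sum_e\E_{\mu_t}\int\big(\Phi(A_{e,x})-\Phi(A_{e,0})\big)\dd(\mu_1-\mu_0)(x).
\end{equation}
The integrand is at most $4$ in absolute value. This follows from interlacing, because $A_{e,x}-A_{e,0}$ has rank at most $2$ and the function $r\mapsto r^2/(y+r^2)$ has total variation $2$.

Let $R=(A_{e,0}-i\sqrt y)^{-1}$. Using $\det(y+A^2)=|\det(A-i\sqrt y)|^2$ and the determinant formula for a rank two perturbation, we find
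\begin{equation}\label{eq:ranktwo}
\Phi(A_{e,x})-\Phi(A_{e,0})=-2y\,\partial_y\log\big|(1+xR_{uv})^2-x^2R_{uu}R_{vv}\big| .
\end{equation}

Now take any sequence of such graphs with girth tending to infinity, and any edge $e$ in each. After $e$ is deleted, larger and larger neighborhoods of $u$ and $v$ can be identified, together with their weights, with those of the roots of two disjoint independent branches. By strong resolvent convergence, almost surely
\[
R_{uv}\to0,\qquad R_{uu}\to ih_1/\sqrt y,\qquad R_{vv}\to ih_2/\sqrt y .
\]
The derivatives in $y$ converge too, as resolvent entries are analytic and locally uniformly bounded off the real axis. Hence \eqref{eq:ranktwo} tends to
\[
-2y\,\partial_y\log\Big(1+\frac{x^2}{Y}\Big)=2\theta\,\frac{x^2}{Y+x^2}.
\]
By bounded convergence, the summand in \eqref{eq:russo} tends to $2\E_{\mu_t}[\theta D(Y)]$. It does so uniformly in $e$, since the edges were chosen arbitrarily. There are $dN/2$ edges, and $N^{-1}\E_\mu\Phi(A)\to F_{T\mu}(y)$. Integrating \eqref{eq:russo} over $t\in[0,1]$ and using bounded convergence again proves the lemma.
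\end{proof}

\subsection{Flat points of a difference of transforms}

For large $y$, the right side of \eqref{eq:replace} is essentially an average of $D$ over points slightly to the right of $y$. The danger is that $D$ might be so small, and oscillate so quickly, that all these averages cancel. Indeed $D$ decays faster than any power of $y$ when $\mu_0$ and $\mu_1$ have the same moments. The following lemma produces points at which no cancellation occurs.

\begin{lem}[Flat Points]\label{lem:flat}
Let $\mu_0\ne\mu_1$ be in $\Sym$, and let $D=F_{\mu_1}-F_{\mu_0}$. There are a constant $C$ and a sequence $y_n\to\infty$ such that $|D(y_n)|=\|D\|_{y_n}>0$ and
\begin{equation}\label{eq:flat}
\left|\frac{D(y_n+u)}{D(y_n)}-1\right|\ \le\ \frac{Cu}{y_n^{1/4}}\qquad\text{for all }u\ge0 .
\end{equation}
\end{lem}

\begin{proof}
The function $D$ is holomorphic and bounded by $2$ in the half-plane ${\rm Re}\,y>0$. It is not identically zero, and it tends to $0$ along the positive axis. Thus $M(y)=\|D\|_y$ is positive, continuous, non-increasing and at most $1$.

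We first show that $M$ cannot decay too quickly. Let $\varphi=\widehat\mu_0-\widehat\mu_1$, and choose $c>0$ such that $\varphi$ does not vanish identically on $[0,c]$. For $\zeta>0$ we have $D(\zeta^2)=\zeta\int_0^\infty e^{-\zeta t}\varphi(t)\dd t$, and so
\[
H(\zeta):=\int_0^ce^{(c-t)\zeta}\varphi(t)\dd t=\frac{e^{c\zeta}D(\zeta^2)}{\zeta}-\int_c^\infty e^{(c-t)\zeta}\varphi(t)\dd t .
\]
The function $H$ is entire of exponential type, is bounded for ${\rm Re}\,\zeta\le0$, and tends to $0$ along the negative axis. If $e^{c\sqrt y}M(y)$ were bounded, then $H$ would be bounded on the positive axis as well. The Phragm\'en--Lindel\"of principle in the two remaining quadrants, followed by Liouville's theorem, would give $H=0$. This contradicts the choice of $c$. Hence $e^{c\sqrt y}M(y)$ is unbounded on $[1,\infty)$.

For large $n$, let $u_n$ be the first point of $[1,\infty)$ at which $e^{c\sqrt y}M(y)=n$. Then $u_n\to\infty$. Choose $y_n\ge u_n$ with $|D(y_n)|=M(u_n)$. As $M$ is constant on $[u_n,y_n]$, we have $|D(y_n)|=M(y_n)$. For the same reason, the maximum of $e^{c\sqrt y}M(y)$ on $[1,y_n]$ is attained at $y_n$, and is at least $1$. We may assume $y_n\ge4$. Then $v=y_n-\sqrt{y_n}$ satisfies $v\ge2$ and $\sqrt{y_n}\le\sqrt v+1\le2\sqrt v$, so
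\begin{equation}\label{eq:record}
e^{-2c\sqrt v}\ \le\ M(y_n)\ \le\ M(v)\ \le\ e^cM(y_n).
\end{equation}

Consider $f(\omega)=D(v+\omega^2)$. It is holomorphic and bounded by $2$ in the strip $|{\rm Im}\,\omega|<\sqrt v$, and it is bounded by $M(v)$ on the real axis. By the three lines theorem and \eqref{eq:record},
\[
|f(\omega)|\ \le\ M(v)\big(2/M(v)\big)^{1/\sqrt v}\ \le\ 2e^{3c}M(y_n)\qquad\text{for }|{\rm Im}\,\omega|\le1 .
\]
Cauchy's estimate now gives $|f'|\le2e^{3c}M(y_n)$ on $\R$. Finally $D(y_n+u)=f(\omega_u)$, where $\omega_u=(\sqrt{y_n}+u)^{1/2}$, and $0\le\omega_u-\omega_0\le u/(2y_n^{1/4})$. This proves \eqref{eq:flat} with $C=e^{3c}$.
\end{proof}

\section{The eigendistributions}\label{sec:eigen}

We first show that $T$ is injective, and then construct $\Lambda=\Lambda_d$. This turns the eigenvalue equation for $T$ into one for L\'evy measures, which can be solved by inspection.

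\begin{proof}[Proof of Theorem \ref{thm:inj}]
Let $\mu_0\ne\mu_1$, and take $D$ and $y_n$ from Lemma \ref{lem:flat}. Fix $t\in[0,1]$ and two branches with weights drawn from $\mu_t$. Let $Q_i$ be the sum of the squares of the $d-1$ weights at the root of the $i$\textsuperscript{th} branch. By \eqref{eq:cavity}, $1\le1/h_i(y)\le1+Q_i/y$. Hence $\theta(y)\to1$ as $y\to\infty$, and
\[
0\ \le\ Y(y)-y\ \le\ Q_1+Q_2+Q_1Q_2\qquad\text{for all }y\ge1 .
\]
The right side is finite and does not depend on $y$. By \eqref{eq:flat}, the ratio $\theta(y_n)D(Y(y_n))/D(y_n)$ tends to $1$ almost surely. It is bounded by $1$ in absolute value, because $|D(y_n)|=\|D\|_{y_n}$. Lemma \ref{lem:replace} and bounded convergence give
\[
\lim_{n\to\infty}\frac{F_{T\mu_1}(y_n)-F_{T\mu_0}(y_n)}{F_{\mu_1}(y_n)-F_{\mu_0}(y_n)}\ =\ d ,
\]
and therefore $T\mu_1\ne T\mu_0$.

Now let $\nu_k\in\Sym$ and suppose that $T\nu_k\to\nu$. By Lemma \ref{lem:linear}, $\limsup_kF_{\nu_k}(y)\le3F_\nu(y)$ for all large $y$, so the sequence $\nu_k$ is relatively compact. As $T$ is continuous, every limit point is a preimage of $\nu$. There is at most one preimage, so $\nu$ lies in the image and $\nu_k\to T^{-1}\nu$.
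\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:corr}]
Say that a sequence $(\mu_n)$ is \emph{adapted} to $\rho\in\ID$ if the equivalent conditions \eqref{eq:classical} hold. The convolution roots $\rho^{*1/d^n}$ form one such sequence. Let $(\mu_n)$ be adapted to $\rho$. For $k\ge n$, Corollary \ref{cor:lip} and Lemma \ref{lem:linear} give
\begin{align*}
\|F_{T^k\mu_k}-F_{T^n\mu_n}\|_y&\le d^n\|F_{T^{k-n}\mu_k}-F_{\mu_n}\|_y\\
&\le\|d^kF_{\mu_k}-d^nF_{\mu_n}\|_y+4d^{-n}\big(d^kF_{\mu_k}(y)\big)^2 .
\end{align*}
By Lemma \ref{lem:transforms} this tends to $0$ as $k,n\to\infty$. So $F_{T^n\mu_n}$ converges pointwise, and its limit is at most $\Psi_\rho$ by Lemma \ref{lem:linear}. By Lemma \ref{lem:transforms} again, $T^n\mu_n$ converges in $\Sym$. Interlacing two adapted sequences shows that the limit depends only on $\rho$, and we call it $\Lambda\rho$. Passing to the limit in Lemma \ref{lem:linear} and in the $n$-fold iterate of Corollary \ref{cor:lip}, we obtain
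\begin{gather}
\Psi_\rho-4\Psi_\rho^2\ \le\ F_{\Lambda\rho}\ \le\ \Psi_\rho,\label{eq:L1}\\
\Psi_\rho(y)\ \le\ 3F_{\Lambda\rho}(y)\quad\text{whenever }F_{\Lambda\rho}(y)<1/10,\label{eq:L2}\\
\|F_{\Lambda\rho}-F_{\Lambda\rho'}\|_y\ \le\ \|\Psi_\rho-\Psi_{\rho'}\|_y.\label{eq:L3}
\end{gather}

The shifted sequence $(\mu_{n-1})$ is adapted to $\rho^{*d}$, and the rescaled sequence $(\mu_n^{(\lambda)})$ is adapted to $\rho^{(\lambda)}$. Since $T$ is continuous and commutes with rescaling, \eqref{eq:conj} follows. In particular $\Lambda\rho=T^n\Lambda(\rho^{*1/d^n})$ for all $n$, so $\Lambda\rho\in\mathcal A_d$. Applying \eqref{eq:L1} to $\rho^{*1/d^n}$, whose $\Psi$-transform is $d^{-n}\Psi_\rho$, shows that
\begin{equation}\label{eq:backward}
\text{the sequence }\Lambda(\rho^{*1/d^n})\text{ is adapted to }\rho .
\end{equation}
By Theorem \ref{thm:inj}, $\Lambda\rho$ determines this sequence, and hence determines $\rho$. Thus $\Lambda$ is injective.

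Conversely, suppose that $T^n\mu_n\to\nu$. Lemma \ref{lem:linear} gives $\limsup_nd^nF_{\mu_n}(y)\le3F_\nu(y)$ for all large $y$, so the measures $d^n\frac{x^2}{1+x^2}\mu_n$ form a relatively compact sequence. Let $\kappa_\rho$ be the limit of a subsequence. Replacing $\mu_n$ by $\rho^{*1/d^n}$ outside this subsequence produces a sequence adapted to $\rho$, and so $\nu=\Lambda\rho$. As $\Lambda$ is injective there is only one limit point, and thus $\mu_n^{*d^n}\to\rho$. Any $\nu\in\mathcal A_d$ can be written as $T^n\mu_n$ for every $n$, so this also shows that $\Lambda$ maps onto $\mathcal A_d$.

Finally, $\Lambda$ is continuous by \eqref{eq:L3}. If a sequence in $\ID$ has images converging to $\Lambda\rho$, then it is relatively compact by \eqref{eq:L2}. By continuity and injectivity its only limit point is $\rho$. So $\Lambda^{-1}$ is continuous.
\end{proof}

To exclude atoms we use the monotone labeling method of Bordenave, Sen and Vir\'ag \cite[\S2]{BSV}. The first bound below is a weighted form of their argument, and the second is a small refinement of it.

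\begin{lem}[Atoms]\label{lem:atoms}
Let $\mu\in\Sym$ and $p=\mu\{0\}$. Then $T\mu\{x\}\le p$ for all $x\in\R$, and $T\mu\{0\}\le p-p^d(1-p)$.
\end{lem}

\begin{proof}
View the tree as the Cayley graph of the free product of $\Z=\langle a\rangle$ with $d-2$ groups of order $2$. Let $\chi$ be the homomorphism to $\Z$ with $\chi(a)=1$. Fix $k\ge3$, choose $J$ uniformly in $\{0,\dots,k-1\}$ independently of the weights, and give the vertex $v$ the label $\chi(v)+J\bmod k$. The joint law of the weights and labels is invariant under left multiplication.

A closed subspace $V\subset\ell^2$ which depends measurably and equivariantly on these data has a von Neumann dimension $\dim V=\E\langle\delta_o,P_V\delta_o\rangle$, and $\dim(V\cap V')\ge\dim V+\dim V'-1$ (see \cite[\S2]{BSV}). We have $\dim\ker(A-x)=T\mu\{x\}$. Consequently, if $Z$ is an equivariant set of vertices on which no non-zero element of $\ker(A-x)$ vanishes identically, then $T\mu\{x\}\le\Prob(o\in Z)$.

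Let $Z$ consist of the vertices with label $0$ or $1$, together with the vertices $v$ for which the edge $\{va^{-1},v\}$ has weight zero. Suppose that $Af=xf$ and $f$ vanishes on $Z$. Assume that $f$ vanishes at all vertices with labels $0,\dots,j$, where $1\le j\le k-2$, and let $v\notin Z$ have label $j+1$. The vertex $va^{-1}$, and all of its neighbors other than $v$, have label $j$ or $j-1$. The eigenvalue equation at $va^{-1}$ then forces $f(v)=0$. By induction $f=0$, so $T\mu\{x\}\le p+2/k$.

Now let $x=0$. If $\{v,va\}$ is the only edge at $va$ with non-zero weight, then the equation at $va$ already gives $f(v)=0$. We may therefore remove all such $v$ from $Z$, which lowers $\Prob(o\in Z)$ by at least $p\cdot(1-p)p^{d-1}$. Letting $k\to\infty$ gives both bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $T\w=\w^{(\lambda)}$, then $\w=T^n(\w^{(\lambda^{-n})})$ for all $n$, so $\w\in\mathcal A_d$. By Theorem \ref{thm:corr}, the eigendistributions with eigenvalue $\lambda$ are exactly the measures $\Lambda\rho$, where $\rho\in\ID$, $\rho\ne\delta_0$ and $\rho^{*d}=\rho^{(\lambda)}$. This is L\'evy's semistability equation, and it says that
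\[
d\sigma^2=\lambda^{-2}\sigma^2\qquad\text{and}\qquad d\,\Pi(E)=\Pi(\lambda E)\ \text{ for all }E .
\]
If $\sigma\ne0$, then $d\lambda^2=1$. If $\Pi\ne0$, then taking $E=\{|u|>x\}$ shows that $\lambda<1$. In that case the sets $\{\lambda^{j+1}<|u|\le\lambda^j\}$, for $j\in\Z$, have masses $cd^j$ with $c>0$. The condition $\int\min(1,u^2)\dd\Pi<\infty$, which defines a L\'evy measure, thus holds if and only if $d\lambda^2<1$. So the solutions are the Gaussians when $\alpha=2$, and the laws with $\sigma=0$ and $\Pi$ as in (2) when $0<\alpha<2$. There are no others.

In the second case $\Lambda(\rho^{*1/d^n})=\w^{(\lambda^{-n})}$. By \eqref{eq:backward}, the measures $d^n\frac{u^2}{1+u^2}\w^{(\lambda^{-n})}$ converge weakly to $\kappa_\rho$. Integrating $(1+u^2)/u^2$ over $\{|u|>x\}$ gives \eqref{eq:tail}. The limit there is positive and finite, so $\w\{|u|>x\}\asymp x^{-\alpha}$ by monotonicity.

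In the first case we must identify $\Lambda\rho$ with $\w_d$ when $\sigma=1/2$. Let $\nu_0$ be uniform on $\{\pm1/2\}$, and let $\nu_{n+1}=(T\nu_n)^{(\sqrt d)}$. By Theorem \ref{thm:corr} and the central limit theorem, $\nu_n\to\Lambda\rho$. Each $\nu_n$ has compact support and variance $1/4$. Counting closed walks as in \cite[Lemma 2.4]{GKMN} shows that $m_{2k}(\nu_{n+1})-d^{1-k}m_{2k}(\nu_n)$ is a fixed polynomial in the lower moments of $\nu_n$. Since $d^{1-k}<1$ for $k\ge2$, induction on $k$ shows that each moment is bounded in $n$. Hence $\Lambda\rho$ has finite moments and variance $1/4$, so it is $\w_d$.

Finally, let $\w$ be any eigendistribution and let $p=\w\{0\}<1$. Since $T\w\{0\}=p$, the second bound of Lemma \ref{lem:atoms} forces $p=0$. By the first bound, $T\w=\w^{(\lambda)}$ has no atoms.
\end{proof}

\section{The limit of large degree}\label{sec:larged}

To prove Theorem \ref{thm:larged}, we replace $\w_{d,\alpha}$ by the spectral distribution of an explicit family of weights, at a cost of $O(1/d^2)$, and then expand the latter. The expansion uses the Bethe formula, which is well known for the monomer-dimer model on locally tree-like graphs (see \cite{AC}). We include a proof in our setting.

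\begin{lem}[Bethe Formula]\label{lem:bethe}
If $\mu\in\Sym$ and $\int\log(1+x^2)\dd\mu<\infty$, then
\begin{equation}\label{eq:bethe}
U_{T\mu}(y)=2\,\E\log\Big(1+\frac1y\sum_{i=1}^dw_i^2h_i\Big)-d\,\E\log\Big(1+\frac{w_1^2h_1h_2}{y}\Big).
\end{equation}
\end{lem}

\begin{proof}
Apply $-y\,\partial_y$ to the right side. The derivatives of the integrands are bounded, so we may do this inside the expectations. By \eqref{eq:oneedge} and \eqref{eq:Ytheta}, the result is
\[
2d\,\E[(1-\eta_1)F_\mu(Y)]-d\,\E[(1-\eta_1-\eta_2)F_\mu(Y)]=d\,\E F_\mu(Y)=F_{T\mu}(y).
\]
The right side of \eqref{eq:bethe} tends to $0$ as $y\to\infty$, by dominated convergence. Integrating from $y$ to $\infty$ proves the claim.
\end{proof}

From now on we write $\beta=\alpha/2$, $s=y^{-\beta}$ and $\tau=st^\beta$. We will use the identities
\begin{equation}\label{eq:laplace}
(1+x)^{-\gamma}=\frac1{\Gamma(\gamma)}\int_0^\infty t^{\gamma-1}e^{-t-tx}\dd t,\qquad
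\log(1+x)=\int_0^\infty e^{-t}(1-e^{-tx})\frac{{\rm d}t}{t}.
\end{equation}
Our normalization of $\rho_\alpha$ is the one for which $\Psi_{\rho_\alpha}(y)=\Gamma(1+\beta)s$.

Let $\xi$ be a standard exponential variable, independent of $S$. Let $\ML_\epsilon\in\Sym$ be the law of a weight $w$ with $w^2=(\epsilon\xi)^{1/\beta}S$. Then $w^2$ has the Mittag-Leffler law $\E e^{-uw^2}=1/(1+\epsilon u^\beta)$, and
\begin{equation}\label{eq:FML}
F_{\ML_\epsilon}(y)=\int_0^\infty e^{-t}\frac{\epsilon\tau}{1+\epsilon\tau}\dd t .
\end{equation}
It follows that $(\ML_{d^{-n}})$ is adapted to $\rho_\alpha$, so $T^n\ML_{d^{-n}}\to\w_{d,\alpha}$.

Now draw the weights from $\ML_{1/d}$. Put $v_j=\E h^{j\beta}\in(0,1]$ and $Z_k=\frac1d\sum_{i=1}^k\xi_ih_i^\beta$, where the $\xi_i$ are independent copies of $\xi$, independent of the $h_i$. Then $\E\exp(-\frac ty\sum_{i=1}^kw_i^2h_i)=\E e^{-\tau Z_k}$. By \eqref{eq:cavity} and \eqref{eq:laplace},
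\begin{equation}\label{eq:vj}
v_j=\frac1{\Gamma(j\beta)}\int_0^\infty t^{j\beta-1}e^{-t}\,\E e^{-\tau Z_{d-1}}\dd t,\qquad
F_{T\ML_{1/d}}(y)=\int_0^\infty e^{-t}\big(1-\E e^{-\tau Z_d}\big)\dd t .
\end{equation}
Note that $Z_k$ has mean $kv_1/d$ and variance $k(2v_2-v_1^2)/d^2$, and that $\E Z_k^j\le j!$ for $k\le d$.

\begin{lem}[Approximate Eigendistribution]\label{lem:approx}
There is a constant $C$, depending only on $\alpha$, such that for all $d\ge2$ and $y>0$,
\[
\big|F_{\w_{d,\alpha}}(y)-F_{T\ML_{1/d}}(y)\big|\ \le\ Cd^{-2}y^{-3\beta}.
\]
\end{lem}

\begin{proof}
In this proof the implied constants depend only on $\alpha$. Let $s\le1$. The first formula in \eqref{eq:vj} gives $v_1,v_2=1+O(s)$, and then
\[
v_1=1-\Big(1-\frac1d\Big)\frac{\Gamma(2\beta)}{\Gamma(\beta)}s+O(s^2),\qquad \E Z_d^2=1+\frac1d+O(s).
\]
Substitute these into the second formula, and use $\beta\,\Gamma(2\beta)=\frac12\Gamma(1+2\beta)$. The terms in $1/d$ cancel, leaving
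\begin{align*}
F_{T\ML_{1/d}}(y)&=\Gamma(1+\beta)\,s\,v_1-\tfrac12\Gamma(1+2\beta)\,s^2\,\E Z_d^2+O(s^3)\\
&=\Gamma(1+\beta)\,s-\Gamma(1+2\beta)\,s^2+O(s^3).
\end{align*}
By \eqref{eq:FML}, $F_{\ML_1}(y)$ has the same expansion. So the two transforms differ by $O(s^3)$, a bound which is trivial for $s>1$. Rescaling gives
\[
\|F_{T\ML_{\epsilon/d}}-F_{\ML_\epsilon}\|_y=O(\epsilon^3y^{-3\beta})\qquad\text{for all }\epsilon,y>0 .
\]
Take $\epsilon=d^{-n}$ and apply Corollary \ref{cor:lip} $n$ times. We find that the transforms of $T^{n+1}\ML_{d^{-n-1}}$ and $T^n\ML_{d^{-n}}$ differ by $O(d^{-2n}y^{-3\beta})$. Summing over $n\ge1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:larged}]
Integrating the bound of Lemma \ref{lem:approx} shows that it suffices to prove the theorem with $T\ML_{1/d}$ in place of $\w_{d,\alpha}$. The third and fourth central moments of $Z_d$ are $O(1/d^2)$, and the $j$\textsuperscript{th} derivative of $z\mapsto e^{-\tau z}$ is bounded by $\tau^j$ on $[0,\infty)$. Taylor expansion about $v_1$ therefore gives, with absolute constants,
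\begin{align}
\E e^{-\tau Z_d}&=e^{-\tau v_1}\Big(1+\frac{\tau^2(2v_2-v_1^2)}{2d}\Big)+O\Big(\frac{\tau^3+\tau^4}{d^2}\Big),\label{eq:Zd}\\
\E e^{-\tau Z_{d-1}}&=e^{-\tau v_1}+O\Big(\frac{\tau+\tau^2}{d}\Big).\label{eq:Zd1}
\end{align}

For the rest of the proof, constants may depend on $\alpha$ and $y$. For $z\ge0$ set
\[
\phi_j(z)=\frac1{\Gamma(j\beta)}\int_0^\infty t^{j\beta-1}e^{-t-\tau z}\dd t,\qquad
B(z)=2\int_0^\infty e^{-t}(1-e^{-\tau z})\frac{{\rm d}t}{t}-\Gamma(\beta)sz^2 .
\]
By \eqref{eq:levy} and \eqref{eq:laplace}, $\phi_1(z_*)=z_*$ and $\phi_2(z_*)=\E g^\alpha$. By \eqref{eq:vj} and \eqref{eq:Zd1}, $v_j=\phi_j(v_1)+O(1/d)$ for $j=1,2$. Since $z-\phi_1(z)$ has derivative at least $1$, we conclude that
\begin{equation}\label{eq:vlimit}
v_1=z_*+O(1/d),\qquad v_2=\E g^\alpha+O(1/d).
\end{equation}
In particular, \eqref{eq:vj} shows that $F_{T\ML_{1/d}}(y)$ converges to
\begin{equation}\label{eq:FLevy}
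\int_0^\infty e^{-t}(1-e^{-\tau z_*})\dd t=1-\E g=F_{\Lev_\alpha}(y),
\end{equation}
which proves the weak convergence.

Next we apply Lemma \ref{lem:bethe} to $\ML_{1/d}$, writing both logarithms as in \eqref{eq:laplace}. The first expectation in \eqref{eq:bethe} is evaluated by \eqref{eq:Zd}. The second, multiplied by $d$, is
\[
\int_0^\infty e^{-t}\,\E\,\frac{\tau(h_1h_2)^\beta}{1+\tau(h_1h_2)^\beta/d}\,\frac{{\rm d}t}{t}
=\Gamma(\beta)sv_1^2-\frac{\Gamma(2\beta)s^2v_2^2}{d}+O(1/d^2).
\]
Combining the two, we obtain
\begin{equation}\label{eq:almost}
U_{T\ML_{1/d}}(y)=B(v_1)+\frac{\Gamma(2\beta)s^2}{d}\Big[v_2^2-(2v_2-v_1^2)\phi_2(v_1)\Big]+O(1/d^2).
\end{equation}
By \eqref{eq:vlimit}, the expression in brackets is
\[
-\E[g^\alpha]\big(\E[g^\alpha]-z_*^2\big)+O(1/d)=-\E[g^\alpha]\,{\rm Var}(g^{\alpha/2})+O(1/d).
\]
Moreover $B'(z)=2\Gamma(\beta)s(\phi_1(z)-z)$ vanishes at $z_*$, so $B(v_1)=B(z_*)+O(1/d^2)$.

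It remains to check that $B(z_*)=U_{\Lev_\alpha}(y)$. By the implicit function theorem $z_*$ is a smooth function of $y$. As $B'(z_*)=0$, only the explicit dependence on $s$ contributes to the derivative, and
\[
-y\frac{\rm d}{{\rm d}y}B(z_*)=\beta\big(2\Gamma(\beta)sz_*\phi_1(z_*)-\Gamma(\beta)sz_*^2\big)=\Gamma(1+\beta)sz_*^2 .
\]
Integration by parts in \eqref{eq:FLevy} shows that this equals $F_{\Lev_\alpha}(y)$. Since $z_*\le1$, we have $B(z_*)\to0$ as $y\to\infty$, and so $B(z_*)=U_{\Lev_\alpha}(y)$. Thus \eqref{eq:almost} becomes \eqref{eq:larged}.

The coefficient of $1/d$ vanishes exactly when $g$ is deterministic. By \eqref{eq:levy} this means that $S$ is deterministic, which happens if and only if $\alpha=2$.
\end{proof}

\end{document}
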